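# A Short Proof of the Data Size Bound Relating Conditional Entropy and the Cooper-Herskovits Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Cooper-Herskovits score of a Bayesian network structure, for complete discrete data and nonnegative integer prior counts, with the conditional entropies of its nodes. We bound their difference by keeping a single term of a multinomial expansion. No estimate of factorials is needed.

The main result is a short proof of the lower bound of Baraty and Simovici on the size of a data set that keeps their divergence between the two measures under a threshold. As in their work, the structures conform to an ordering of the attributes, the conditional entropies are positive, and the threshold exceeds a quantity determined by these entropies. We show that the same size also controls the actual error of replacing the score by entropy. For that error we obtain a sufficient size for every positive threshold.

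## 1. Introduction

Learning a Bayesian Network Structure (BNS) from data requires a measure of how well a directed acyclic graph on the attributes fits the data. The *CH score* of (Cooper and Herskovits 1992) is the joint probability of the structure and the data under Dirichlet priors. Another measure, used in (Herskovits and Cooper 1990), is the total entropy of the nodes conditioned on their parents. Three approaches to comparing such quantities are relevant here.

The first approach estimates the factorials in the score. It gives the asymptotic relations among Bayesian scores, entropy and description length in (Suzuki 1993; Bouckaert 1994; Ueno 2010). In (Baraty and Simovici 2010), cited below as BS, the logarithm of the score of a node is assigned lower and upper estimates involving a table of eight sums. The normalized distance between these estimates is called the divergence. The main result of BS is a size of the data set that makes the divergence at most $\epsilon$ for all structures conforming to an ordering.

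The second approach is the method of types (Cover and Thomas 2006). Under the uniform prior, the reciprocal of each factor of the score is a multinomial coefficient times a binomial coefficient, and the two are estimated separately. See (Cover and Ordentlich 1996) and, for a related estimate for Markov chains, (Han, Jana, and Wu 2021).

The third approach, due to (Blum and Kalai 1999), also uses the uniform prior. It bounds the integral that defines the score by restricting it to a shrunken copy of the simplex.

Our goal is a simpler proof of the main result of BS. We add to the alphabet one extra letter, of arbitrary weight $\lambda$, whose multiplicity absorbs both the prior counts and the binomial coefficient. One application of the multinomial theorem then replaces the separate estimates. The resulting error bound is *linear* in the counts. It therefore adds up over the values of the parents, and it can be solved for the size of the data set directly.

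The ingredients are classical. Bounding a term of a multinomial expansion by the whole sum is the basic step of the method of types, and $\lambda$ plays the part of the shrinking factor of Blum and Kalai. For the uniform prior, our Theorem 1 is known in substance from the works above. Its lower bound is the standard fact that an average likelihood is at most the maximum likelihood; see (Correia, Cussens, and de Campos 2020). Our contribution is the one-step argument for all integer prior counts and the resulting derivation of the size bound. No result of BS is used.

Section 2 compares the score with conditional entropy, and Section 3 proves the size bound. Section 4 gives two examples, one of which shows that an intermediate estimate of BS fails as printed. Section 5 concludes.

## 2. Comparison of CH Score and Conditional Entropy

Let $\mathcal D$ be a multiset of $N\ge1$ tuples, without missing values, on the attributes $A_1,\dots,A_n$, where $A_i$ takes $v_i$ values. We write $\log$ for $\log_2$ and set $0\log0=0$ and $0^0=1$.

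Fix a structure $\mathcal B$, and number from $1$ to $q_i$ the values of the parent set $\mathsf{Par}(A_i)$ that occur in $\mathcal D$. Let $n_{ijk}$ count the tuples in which the parents have their $j$th value and $A_i$ has its $k$th value. The Dirichlet prior has parameters $n'_{ijk}+1$, where the *prior counts* $n'_{ijk}$ are nonnegative integers. Put

$$N_{ij}=\sum_k n_{ijk},\qquad N'_{ij}=\sum_k n'_{ijk},\qquad N'_i=\sum_j N'_{ij},$$

$$K_{ij}=N'_{ij}+v_i-1,\qquad K_i=\sum_jK_{ij}=N'_i+q_i(v_i-1).$$

The CH score is $P(\mathcal B,\mathcal D)=P(\mathcal B)\prod_i f_i$, where

$$f_i=\prod_{j=1}^{q_i}f_{ij},\qquad 
f_{ij}=\frac{K_{ij}!}{(N_{ij}+K_{ij})!}\prod_{k=1}^{v_i}\frac{(n_{ijk}+n'_{ijk})!}{n'_{ijk}!}.$$

The entropy of $A_i$ conditioned on its parents, and the error made in substituting it for the score, are

$$H_i=-\frac1N\sum_{j,k}n_{ijk}\log\frac{n_{ijk}}{N_{ij}},\qquad E_i=-\log f_i-NH_i.$$

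**Theorem 1.** *For every node $A_i$ and every $\lambda>0$,*

$$0\le E_i\le N\log(1+\lambda)+K_i\log(1+1/\lambda).$$

*Proof.* Fix $j$, drop the indices $i,j$, and write $m=N_{ij}$, $p_k=n_k/m$ and $L=\prod_kp_k^{n_k}$. The numbers $\log L$ add up over $j$ to $-NH_i$, so it suffices to prove

$$1\le L/f\le(1+\lambda)^m(1+1/\lambda)^K.$$

Keeping one term of a multinomial expansion, and using $n_k!\le(n_k+n'_k)!/n'_k!$, we get

$$(1+\lambda)^{m+K}=(p_1+\dots+p_v+\lambda)^{m+K}\ \ge\ \frac{(m+K)!}{n_1!\cdots n_v!\,K!}\,L\lambda^K\ \ge\ \frac{L\lambda^K}{f}.\tag{1}$$

This is the right inequality.

For the left one, recall that the score is an average likelihood. By Dirichlet's integral over the simplex, $\int\prod_k\theta_k^{a_k}\,d\theta=\prod_ka_k!\big/(\sum_ka_k+v-1)!$, the number $f$ is the mean of $\prod_k\theta_k^{n_k}$ under the density proportional to $\prod_k\theta_k^{n'_k}$. This likelihood never exceeds $L$, since the weighted AM-GM inequality gives $\prod_{k:\,n_k>0}(\theta_k/p_k)^{p_k}\le\sum_k\theta_k=1$. ∎

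Write $H(\mathcal B)=\sum_iH_i$.

**Corollary 2.** *We have $0\le E_i\le K_i\log(N+1)+2$. Suppose that the domains of the attributes and the probabilities $P(\mathcal B)>0$ are fixed, and that the prior counts are bounded. Then, uniformly in $\mathcal B$ and $\mathcal D$, as $N\to\infty$,*

$$-\frac1N\log P(\mathcal B,\mathcal D)=H(\mathcal B)+O\!\left(\frac{\log N}{N}\right).$$

*Moreover, $-\log f_i/(NH_i)\to1$ if $H_i$ stays bounded away from $0$.*

*Proof.* Take $\lambda=1/N$ and use $(1+1/N)^N<4$. The other statements follow because the $K_i$ are bounded and $-\log P(\mathcal B,\mathcal D)=-\log P(\mathcal B)+NH(\mathcal B)+\sum_iE_i$. ∎

Thus, under these assumptions and in any family of structures, a maximizer of the CH score minimizes $H(\mathcal B)$ to within $O(\log N/N)$. Conversely, a minimizer of $H(\mathcal B)$ maximizes $\frac1N\log P(\mathcal B,\mathcal D)$ to the same accuracy.

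## 3. A Sufficient Size of the Data Set

Let $\mathsf{BNS}_{\mathbf A}(\mathcal D)$ be the set of structures with $\mathsf{Par}(A_i)\subseteq\{A_1,\dots,A_{i-1}\}$ for all $i$. In the *complete* structure, all these inclusions are equalities.

To state the result of BS we recall the quantity it concerns. Let $v_i^j$ be the number of indices $k$ with $n_{ijk}>0$, and let $r_i=\sum_jv_i^j$. The distance between the two estimates of $\ln f_i$ in BS, which is the numerator in their Equation (5), is

$$\begin{aligned}
w_i=c_i+\sum_{j=1}^{q_i}\Big[\,&2\ln(N'_{ij}+1)+2\ln(N_{ij}+1)+2\ln(N_{ij}+N'_{ij}+1)\\
&+\ln(N_{ij}+N'_{ij}+v_i^j)+\ln(N'_{ij}+v_i^j)\\
&+\sum_{k:\,n_{ijk}>0}\big(\ln(n_{ijk}+n'_{ijk}+1)+\ln(n'_{ijk}+1)\big)\Big].
\end{aligned}\tag{2}$$

Here $c_i$ is a sum of $8q_i+2r_i$ terms of the form $\ln c-1$, with constants $c\in[2,3)$. BS approximate these constants by $e$; we allow any values in this range.

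**Definition 3.** For a structure with all $H_i>0$, the *divergence* and the *relative error* are

$$\mathsf{DIV}(\mathcal D,\mathcal B)=\sum_{i=1}^n\frac{w_i}{NH_i},\qquad 
\mathsf{ERR}(\mathcal D,\mathcal B)=\sum_{i=1}^n\frac{E_i}{NH_i}.$$

The first is the quantity bounded in BS. The second is the error that the substitution actually incurs.

Let $Q_i$, $R_i$ and $\mathsf H(i)$ be the values of $q_i$, $r_i$ and $H_i$ in the complete structure. Let $M_i$ be an upper bound for $N'_i$ over $\mathsf{BNS}_{\mathbf A}(\mathcal D)$. (BS assume that $N'_i$ is the same in all these structures, and $M_i$ may then be that value.) The number they denote by $\mathsf{UP}(\delta_i)$ is

$$U_i=2Q_i\ln\Big(\frac{M_i}{Q_i}+1\Big)+Q_i\ln\Big(\frac{M_i}{Q_i}+v_i\Big)+R_i\ln\Big(\frac{M_i}{R_i}+1\Big).$$

**Theorem 4.** *Suppose that $\mathsf H(i)>0$ for all $i$, and let $S=\sum_i1/\mathsf H(i)$. The following hold for every $\mathcal B\in\mathsf{BNS}_{\mathbf A}(\mathcal D)$.*

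*(a) If $\epsilon>6S$ and*

$$N\ \ge\ \frac{1}{\epsilon-6S}\sum_{i=1}^n\frac{6M_i+5Q_i(v_i-1)+U_i}{\mathsf H(i)},\tag{3}$$

*then $\mathsf{DIV}(\mathcal D,\mathcal B)\le\epsilon$ and $\mathsf{ERR}(\mathcal D,\mathcal B)\le\epsilon$.*

*(b) If $\epsilon>0$ and*

$$N\ \ge\ \frac2\epsilon\,\log\Big(1+\frac{3S}{\epsilon}\Big)\sum_{i=1}^n\frac{M_i+Q_i(v_i-1)}{\mathsf H(i)},\tag{4}$$

*then $\mathsf{ERR}(\mathcal D,\mathcal B)\le\epsilon$.*

The assertion about $\mathsf{DIV}$ in (a) is the main result of BS, with their constants. The conditions $\mathsf H(i)>0$ and $\epsilon>6S$ are implicit there, since their derivation divides by $\mathsf H(i)$ and by $\epsilon-6S$.

*Proof.* Adding parents cannot decrease the number of observed parent values or increase conditional entropy. Hence $q_i\le Q_i$ and $H_i\ge\mathsf H(i)$.

(a) Put $T_i=6N+6M_i+5Q_i(v_i-1)+U_i$. Condition (3) says that $\sum_iT_i/(N\mathsf H(i))\le\epsilon$, so it suffices to show that $E_i\le T_i$ and $w_i\le T_i$.

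Theorem 1 with $\lambda=1$ gives $E_i\le N+K_i\le T_i$.

Next, apply $\ln x\le x-1$ to every logarithm displayed in (2) except the first. Since $v_i^j\le v_i$, this gives

$$w_i\le 6N+6M_i+2q_i(v_i-1)+c_i+2\sum_j\ln(N'_{ij}+1).$$

We have $\ln3-1<0.1$, and $v_i\ge2$ because $\mathsf H(i)>0$. Therefore $c_i\le0.1(8+2v_i)q_i\le3q_i(v_i-1)$. Pad the list of the $N'_{ij}$ with zeros to length $Q_i$. By concavity, the last term is at most $2Q_i\ln(M_i/Q_i+1)\le U_i$. Thus $w_i\le T_i$.

(b) Theorem 1 gives

$$\mathsf{ERR}(\mathcal D,\mathcal B)\le S\log(1+\lambda)+\frac{\log(1+1/\lambda)}{N}\sum_i\frac{M_i+Q_i(v_i-1)}{\mathsf H(i)}.$$

Take $\lambda=\epsilon/(3S)$. The first term is at most $\epsilon/2$ because $\log(1+\lambda)\le\frac32\lambda$, and the second is at most $\epsilon/2$ by (4). ∎

Part (b) removes a real restriction. For binary attributes $\mathsf H(i)\le1$, so (a) applies only when $\epsilon>6n$.

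Like BS, we have measured entropy in bits. Part (a) also holds if natural logarithms are used throughout: $w_i$, $T_i$ and $\mathsf{ERR}$ are unchanged, and the hypothesis becomes stronger.

## 4. Examples

Both examples have two attributes and zero prior counts.

**Example 5.** Let $A_1$ take each of $v\ge2$ values $m$ times, let $A_2$ be a copy of $A_1$, and let $\mathsf{Par}(A_2)=\{A_1\}$. Then $H_2=0$, $K_2=v(v-1)$ and $f_2=\binom{m+v-1}{v-1}^{-v}$. As $m\to\infty$ we get $E_2=K_2\log N+O(1)$, so the coefficient $K_i$ in Corollary 2 cannot be lowered in general.

In the notation of BS, this data set has $\Phi_1=\Phi_2=\Phi_3=v\ln(m+1)$, $\Phi_6=\Phi_7=\Phi_8=0$ and $\alpha_2=O(1)$. The lower estimate of $\ln f_2$ in their Theorem 3 is therefore $-3v\ln m+O(1)$, whereas $\ln f_2=-v(v-1)\ln m+O(1)$. That intermediate theorem thus fails as printed for $v\ge5$ and large $m$. Our Theorem 1 takes its place, and this is why we bound $\mathsf{ERR}$ directly instead of deducing it from $\mathsf{DIV}$.

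**Example 6.** Let two binary attributes take each of the four pairs of values $m$ times. Give equal prior probabilities to the empty structure and to $A_1\to A_2$. Both minimize $H(\mathcal B)$, but the ratio of their scores is

$$\frac{(2m+1)^2\binom{2m}{m}^2}{(4m+1)\binom{4m}{2m}}\sim\sqrt{2m/\pi},$$

by Stirling's formula. A minimizer of entropy therefore need not be an exact maximizer of the score, however large the data set. The equivalence of the two criteria must be understood up to an error, as in Corollary 2.

## 5. Conclusion and Future Work

For integer prior counts, Inequality (1) and the interpretation of the score as an average likelihood suffice to compare the CH score with conditional entropy. With elementary bounds on logarithms, we recovered the size bound of Baraty and Simovici under their assumptions and showed that it controls the actual error of the substitution. For that error we also obtained a bound for every positive threshold. The coefficient $K_i$ is best possible in the worst case, but it need not be for data in which all conditional frequencies are bounded away from zero. It would be useful to have an equally short argument giving a smaller size for such data.
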